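# Value at Risk in Marginal Moment Models: Price of Anarchy Bounds and Hardness

Claude

*Autonomous unpublished manuscript*

The marginal moment model (MMM) gives a convex program for the worst-case conditional value at risk (CVaR) of a random 0-1 maximization problem. This paper asks how far that bound can exceed the worst-case value at risk (VaR). We assume that the coefficients range over the real line and have nonnegative means, and that the confidence level $\beta$ is at least $1/2$. When all moments up to an even order $k\ge4$ are given, $\beta$ must also exceed an explicit threshold. Under these assumptions, the supremum of the ratio is the worst-case price of anarchy of an associated congestion game. It equals $1+1/(2\beta+2\sqrt\beta)$ for the mean-variance model. As $\beta\to1$, it tends to $5/4$ for that model, to $283/256$ for the three fourth-order models of Fu and Li, and to $1+(k-1)^{k-1}/k^k$ at order $k$.

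Under the same assumptions, approximating the worst-case VaR within any smaller factor is NP-hard, even on a family whose deterministic problem is solvable in polynomial time. Assuming the Small Set Expansion Hypothesis, this remains true when the convex hull is given by explicit inequalities. For project networks with complete moment information, we show that the exact worst-case VaR is NP-hard to compute. We also show that crashing against CVaR costs no more than the optimal VaR plan for a deadline shortened by the ratio above.

*Key words:* marginal moment model, value at risk, kurtosis, price of anarchy, hardness of approximation, project management

## 1. Introduction

Many planning decisions depend on the optimal value of a combinatorial problem with random coefficients,

$$Z_{\max}(\tilde{\boldsymbol c})=\max\{\tilde{\boldsymbol c}^T\boldsymbol x:\boldsymbol x\in\mathcal X\},\qquad \emptyset\ne\mathcal X\subseteq\{0,1\}^n.\tag{1}$$

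The leading example is the completion time of a project, where $\mathcal X$ consists of the paths in an activity network. The marginal moment model of Bertsimas et al. (2006) prescribes a few moments of each coefficient and leaves their dependence unrestricted. Fu and Li recently reformulated its fourth-order version as a second-order cone program (SOCP) and as a concave maximization over the convex hull of $\mathcal X$. Their formulas cover the worst-case expectation and the worst-case CVaR.

A manager who promises completion by a given date with probability 95% needs a quantile, that is, the VaR. The worst-case CVaR is a safe substitute. For a single coefficient and a sufficiently high confidence level, the two worst cases coincide. With two competing activities they can already differ, and (1) may have exponentially many competing solutions. How much can the substitution cost, and does fourth-order information reduce that cost?

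We answer both questions through a connection with traffic equilibrium. An adversary who uses an activity in many late scenarios can delay it only a little in each, because its moments are fixed. The activity therefore behaves like a congested resource. The CVaR program computes the system optimum of this congestion game. A Wardrop equilibrium gives all used solutions the same length, which yields a lower bound on the worst-case VaR.

For nonnegative means and the confidence levels specified in Definition 1, this connection determines the supremum of the ratio between the two worst cases. At 95% confidence it is approximately $1.260$ under mean and variance information. It falls to approximately $1.111$ when the skewness and excess kurtosis are known to be zero. These guarantees hold for every $n$ and $\mathcal X$.

We then show that the same constant is the threshold of approximability. Unless P = NP, no polynomial-time method has a better guarantee across all problems whose deterministic version is tractable. In this sense, the convex program of Fu and Li is an optimal approximation algorithm for the worst-case VaR.

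Section 2 introduces the models and reviews earlier work. Section 3 establishes the sharp ratio, evaluates it, and presents the hardness results. Section 4 treats project crashing, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries and Related Literature

### 2.1. Moment Models

Write $\tilde c_i=\mu_i+\sigma_i\tilde\xi_i$ with $\sigma_i\ge0$. Deterministic coefficients are allowed, and our extremal instances use them. The law of $\tilde\xi_i$ belongs to a set $\mathcal D_i$ of distributions on $\mathbb R$, called its *shape*. The ambiguity set $\Theta$ contains every joint distribution with such marginals. We consider three kinds of shapes.

1. A *complete shape* of order $k=2m$ prescribes all moments up to order $k$, with mean $0$, variance $1$ and a positive definite Hankel matrix. Order $2$ gives the mean-variance model (MV). Order $4$ gives the 4-MMM, with skewness $\gamma$ and excess kurtosis $\kappa>\gamma^2-2$.
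2. A *124 shape* prescribes mean $0$, variance $1$ and excess kurtosis $\kappa>-2$.
3. The *14 shape* prescribes mean $0$ and fourth moment $1$.

The last two kinds have order $k=4$. We work on an atomless probability space. For a shape $\mathcal D$, define

$$y(p)=\sup\{E[\tilde\xi\,1_A]:\text{the law of }\tilde\xi\text{ is in }\mathcal D,\ P(A)=p\},\qquad Q(p)=\frac{y(p)}p.\tag{2}$$

Taking mixtures shows that $y$ is concave. Since $y(0)=0$, the function $Q$ is nonincreasing.

The function $y$ is the nonlinear term in the known convex reformulations. For MV, $y(p)=\sqrt{p(1-p)}$ (Natarajan et al. 2009). For $p\le1/2$, Theorems 3 and 4 of Fu and Li give

$$y_{14}(p)^4=\frac{p^3(1-p)^3}{1-3p(1-p)},\qquad
y_{124}(p)^2=\begin{cases}p^2+p\sqrt{(\kappa+2)p(1-p)},&p<\bar p,\\ p(1-p),&p\ge\bar p,\end{cases}\tag{3}$$

where $\bar p=\frac12\big(1-\sqrt{(\kappa+2)/(\kappa+6)}\big)$.

For a complete shape, let $\phi_0,\dots,\phi_m$ be its orthonormal polynomials. Let $z$ be the largest zero of $\phi_m$, and put

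$$K(t)=\sum_{j=0}^m\phi_j(t)^2,\qquad \bar\varepsilon=\frac1{K(z)}.\tag{4}$$

For MV, $\bar\varepsilon=1$. For the 4-MMM, $\bar\varepsilon=\frac12\big(1-\gamma/\sqrt{\gamma^2+4}\big)$, which is the point where the objective in Theorem 2 of Fu and Li changes branch.

**Definition 1.** The risk level $\varepsilon=1-\beta$ is *admissible* for a shape if $0<\varepsilon\le1/2$ and, when the shape is complete, $\varepsilon<\bar\varepsilon$.

For example, $\varepsilon=0.05$ is admissible for every 4-MMM shape with $\gamma\le4$. Unless stated otherwise, $\varepsilon$ is admissible for all shapes in the instance.

### 2.2. Risk Measures

For a random variable $\tilde z$, let

$$\mathrm{VaR}_\beta(\tilde z)=\inf\{T:P(\tilde z\le T)>\beta\},\qquad \mathrm{CVaR}_\beta(\tilde z)=\max_{P(B)=\varepsilon}E[\tilde z\mid B].$$

Then $\mathrm{VaR}_\beta\le\mathrm{CVaR}_\beta$, and $\mathrm{VaR}_\beta(\tilde z)\ge T$ holds exactly when $P(\tilde z\ge T)\ge\varepsilon$.

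Let $V$ and $C$ be the suprema over $\Theta$ of the VaR and the CVaR of $Z_{\max}(\tilde{\boldsymbol c})$. Writing $CH(\mathcal X)$ for the convex hull, Proposition 3 of Fu and Li gives

$$C=\max_{\boldsymbol x\in CH(\mathcal X)}G(\boldsymbol x),\qquad G(\boldsymbol x)=\sum_{i=1}^n\Big(\mu_ix_i+\frac{\sigma_i\,y_i(\varepsilon x_i)}{\varepsilon}\Big)\tag{5}$$

for their models. After Lemma 2 we verify this formula for all our shapes.

### 2.3. Related Literature

Replacing a chance constraint by a CVaR constraint is standard (Nemirovski and Shapiro 2006). For one random variable, the extremal quantiles follow from the Chebyshev–Markov inequalities (Akhiezer 1965). Hürlimann (2002) compares the extremal VaR and CVaR given up to four moments, and Li et al. (2026) study univariate tails under a kurtosis bound. Our Lemma 1 belongs to this classical theory.

Given a mean and a covariance matrix, Zymler et al. (2013) prove that the CVaR approximation is exact for concave or quadratic losses. For joint constraints, it becomes essentially exact after optimizing a scaling parameter for each constraint. In (1), this would require one parameter for every element of $\mathcal X$. Padmanabhan et al. (2022) study tail probabilities of (1) with known discrete marginals. For project networks, they establish weak NP-hardness and a pseudopolynomial algorithm. We know of no earlier instance-independent bound on $C/V$, or approximation threshold for $V$, even for MV.

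Several of our tools come from selfish routing. The equilibrium potential is due to Beckmann et al. (1956). Our constant is a maximization counterpart of the Pigou bound of Roughgarden (2003), and we use the variational argument of Correa et al. (2004). Correa et al. (2007) use equilibria to approximate the NP-hard problem of minimizing the maximum latency of a flow. Roughgarden (2006) shows that a price of anarchy can be an approximation threshold in network design.

## 3. Worst-Case Value at Risk: Bounds and Analysis

This section first converts distributions on $\mathcal X$ into lower bounds on $V$. We then choose an equilibrium distribution and compare its value with (5).

### 3.1. Connection with Wardrop Equilibrium

We need the following facts about a single coefficient. They are proved in the Appendix.

**Lemma 1.** *Let $\varepsilon$ be admissible for a shape of order $k$.*

*(a) For every $p\in(0,\varepsilon]$ and $\delta>0$, some law in the shape satisfies $P(\tilde\xi\ge Q(p)-\delta)\ge p$.*

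*(b) The ratio $y(p)/\sqrt{p(1-p)}$ is positive and nondecreasing on $(0,\varepsilon]$. In particular, $y$ is increasing there.*

*(c) The ratio $y(p)/p^{1-1/k}$ has a finite positive limit as $p\to0$.*

Define the *length* of coordinate $i$ under load $s\in(0,1]$ by

$$\ell_i(s)=\mu_i+\sigma_iQ_i(\varepsilon s).$$

Then $G(\boldsymbol x)=\sum_{i:x_i>0}x_i\ell_i(x_i)$. Thus $C$ is the largest *average* length of a random solution whose mean determines the loads. The next lemma bounds $V$ by the *smallest* length of such a solution. Its coupling is of the type introduced by Meilijson and Nádas (1979).

**Lemma 2.** *If a distribution on $\mathcal X$ has mean $\boldsymbol x$ and support $\mathcal S$, then*

$$V\ge\min_{\boldsymbol\chi\in\mathcal S}\ \sum_{i:\chi_i=1}\ell_i(x_i).$$

*Proof of Lemma 2:* On an event $B$ of probability $\varepsilon$, draw $\tilde{\boldsymbol\chi}$ from the given distribution. The event $B_i=B\cap\{\tilde\chi_i=1\}$ has probability $\varepsilon x_i$. Choose a uniform variable $U_i$ on $(0,1)$ that exceeds $1-\varepsilon x_i$ exactly on $B_i$.

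Set $\tilde\xi_i=F_i^{-1}(U_i)$, where $F_i$ comes from Lemma 1(a) with $p=\varepsilon x_i$. If $x_i=0$, use any law in $\mathcal D_i$. The resulting joint distribution belongs to $\Theta$, and on $B$,

$$Z_{\max}(\tilde{\boldsymbol c})\ge\tilde{\boldsymbol c}^T\tilde{\boldsymbol\chi}\ge\sum_{i:\tilde\chi_i=1}\ell_i(x_i)-\delta\sum_i\sigma_i.$$

Let $\delta\to0$. □

Averaging the last inequality over $B$ gives $C\ge G(\boldsymbol x)$. Conversely, take any distribution in $\Theta$ and any event $B$ of probability $\varepsilon$. If $\boldsymbol x$ is the conditional mean of an optimal solution of (1) given $B$, then (2) gives $E[Z_{\max}\mid B]\le G(\boldsymbol x)$. This verifies (5).

To equalize the lengths in Lemma 2, consider the concave maximization problem

$$\max_{\boldsymbol x\in CH(\mathcal X)}\ \sum_{i=1}^n\int_0^{x_i}\ell_i(s)\,ds.\tag{6}$$

The integrals are finite by Lemma 1(c). For a shape $\mathcal D$, define

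$$\rho(\mathcal D,\varepsilon)=1+\sup_{0<r\le p\le\varepsilon}\Big\{\frac{y(r)}{y(p)}-\frac rp\Big\}.\tag{7}$$

**Theorem 1.** *Let $\varepsilon$ be admissible for all shapes, and put $\rho=\max_i\rho(\mathcal D_i,\varepsilon)$. Let $\hat{\boldsymbol x}$ solve (6), and put $W=G(\hat{\boldsymbol x})$. Then*

$$W\le V\le C\le W+(\rho-1)(W-\boldsymbol\mu^T\hat{\boldsymbol x}).$$

*In particular, if $\boldsymbol\mu\ge0$, then $V\le C\le\rho V$.*

*For every shape $\mathcal D$ and admissible $\varepsilon$, the supremum of $C/V$ over instances with this shape, $\boldsymbol\mu\ge0$ and $V>0$ equals $\rho(\mathcal D,\varepsilon)$.*

*Proof of Theorem 1:* Delete the coordinates that vanish throughout $\mathcal X$. If $\sigma_i>0$, then $\ell_i(s)\to\infty$ as $s\to0$. Hence $\hat x_i>0$, since otherwise the objective of (6) would have derivative $+\infty$ toward the average of the points of $\mathcal X$.

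Put $t_i=\ell_i(\hat x_i)$, with $t_i=\mu_i$ when $\sigma_i=0$. The first-order condition for (6) is

$$\boldsymbol t^T\boldsymbol x\le\boldsymbol t^T\hat{\boldsymbol x}=W\qquad\forall\boldsymbol x\in CH(\mathcal X).\tag{8}$$

This is Wardrop's condition. When $\hat{\boldsymbol x}$ is written as a convex combination of points of $\mathcal X$, every point with positive weight has length $W$. Lemma 2 gives $W\le V$, and $V\le C$ always holds.

For the upper bound, take $\boldsymbol x\in CH(\mathcal X)$ and write $r_i=\varepsilon x_i$ and $p_i=\varepsilon\hat x_i$. Then

$$G(\boldsymbol x)=\boldsymbol t^T\boldsymbol x+\frac1\varepsilon\sum_{i:\sigma_i>0}\sigma_i\big[y_i(r_i)-r_iQ_i(p_i)\big].$$

The bracket is nonpositive if $r_i=0$ or $r_i\ge p_i$. Otherwise it is at most $(\rho-1)y_i(p_i)$ by (7). Since $\sum_i\sigma_iy_i(p_i)/\varepsilon=W-\boldsymbol\mu^T\hat{\boldsymbol x}$, the bound follows from (5) and (8).

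For sharpness, take integers $1\le a\le b$ and put $p=\varepsilon a/b$. Use one deterministic coefficient equal to $1$, and $b$ coefficients with mean $0$ and scale $\sigma=1/(aQ(p))$. A solution selects either the deterministic coefficient alone or exactly $a$ of the others.

Then $Z_{\max}=\max\{1,S\}$, where $S$ is the sum of the $a$ largest random coefficients. By (5) and concavity, the worst-case CVaR of $S$ is $\sigma b\,y(p)/\varepsilon=1$. Hence $V=1$.

For $\lambda\in(0,1]$, put load $1-\lambda$ on the deterministic coordinate and $\lambda a/b$ on each other coordinate. This gives

$$C\ge1-\lambda+\frac{y(\lambda p)}{y(p)}.$$

By continuity of $y$, the supremum over $a$, $b$ and $\lambda$ is (7). □

The ratio $C/W$ compares the system optimum with the equilibrium, so it is the price of anarchy of the game with payoffs $\ell_i$. For nonnegative means, Theorem 1 shows that $C/W$ and $C/V$ have the same supremum. For an individual instance, solving (5) and (6) gives an interval $[W,C]$ containing $V$.

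### 3.2. The Value of Higher-Order Moment Information

We next evaluate (7).

**Proposition 1.** *Let $\mathcal D$ have order $k$, and let $\varepsilon=1-\beta$ be admissible. Then*

$$1+\frac{(k-1)^{k-1}}{k^k}\ \le\ \rho(\mathcal D,\varepsilon)\ \le\ 1+\frac1{2(\beta+\sqrt\beta)}.$$

*The upper bound is an equality for MV. For every fixed shape, the lower bound is the limit as $\varepsilon\to0$. For the 4-MMM with $\gamma=\kappa=0$,*

$$\rho(\mathcal D,\varepsilon)=1+\max_{s\ge1}\frac{s-1}{\frac32\varepsilon+(1-\frac32\varepsilon)s^4}.\tag{9}$$

*Proof of Proposition 1:* For MV, put $t=Q(p)=\sqrt{(1-p)/p}$. Then

$$\max_{0\le r\le1}\big\{\sqrt{r(1-r)}-rt\big\}=\frac{\sqrt{1+t^2}-t}{2}=\frac{1-\sqrt{1-p}}{2\sqrt p}.$$

This value is positive, so the maximizer lies in $(0,p)$. Dividing by $y(p)$ gives $1/\big(2(1-p+\sqrt{1-p})\big)$, which is largest at $p=\varepsilon$. For any other shape, Lemma 1(b) bounds $y(r)/y(p)$ by its MV value. This proves the upper bound.

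By Lemma 1(c), $y(r)/y(p)-(r/p)^{1-1/k}$ tends to zero uniformly over $0<r\le p\le\varepsilon$ as $\varepsilon\to0$. The maximum of $\lambda^{1-1/k}-\lambda$ on $[0,1]$ is $(k-1)^{k-1}/k^k$. This gives the limit. It also gives the lower bound, because (7) is nondecreasing in $\varepsilon$.

Finally, $\gamma=\kappa=0$ gives $K(t)=(3+t^4)/2$, and the proof of Lemma 1 shows that $K(Q(p))=1/p$. With $s=Q(r)/Q(p)$, the expression in braces in (7) becomes

$$\frac{s-1}{\frac32p+(1-\frac32p)s^4}.$$

For each $s\ge1$, this is largest at $p=\varepsilon$. □

In the high-confidence limit, fourth-order information therefore reduces the largest relative excess from $1/4$ to $27/256$. The same limit holds when the skewness, or both the skewness and the variance, are unknown.

The threshold $\bar\varepsilon$ for the 4-MMM cannot be increased uniformly in $\kappa$. Fix $\gamma$ and $\varepsilon>\bar\varepsilon$, and let $\kappa\downarrow\gamma^2-2$. Every law in the shape satisfies

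$$E[(\tilde\xi^2-\gamma\tilde\xi-1)^2]=\kappa+2-\gamma^2\to0.$$

These laws have variance one, so they are tight and every limit law has mean zero. A limit law is supported on the two roots of $t^2-\gamma t-1$, and hence has mass $\bar\varepsilon$ at the positive root. For $\kappa$ sufficiently close to $\gamma^2-2$, all laws in the shape thus satisfy $P(\tilde\xi\ge0)<\varepsilon$. The instance $Z_{\max}=\max\{0,\tilde\xi\}$ then has $V=0<C$, and no finite ratio is valid.

### 3.3. Hardness of Approximation

Theorem 1 leaves open whether another efficient method could improve on $C$. Call a family of feasible regions *tractable* if (1) can be solved on it in polynomial time for every rational objective. A *$\rho'$-approximation* of $V$ is a number in $[V,\rho'V]$.

Fix a shape and an admissible level with rational data. On a tractable family, the ellipsoid method solves (5) to any prescribed accuracy in polynomial time (Grötschel et al. 1988). For $\boldsymbol\mu\ge0$, every factor above (7) is therefore achievable. The next theorem rules out every factor below it.

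**Theorem 2.** *Fix a shape $\mathcal D$, an admissible $\varepsilon$, and $1\le\rho'<\rho(\mathcal D,\varepsilon)$. Consider instances with this shape and nonnegative rational $\boldsymbol\mu$ and $\boldsymbol\sigma$.*

*(a) There is a tractable family on which computing a $\rho'$-approximation of $V$ is NP-hard.*

*(b) Assuming the Small Set Expansion Hypothesis, computing a $\rho'$-approximation is NP-hard when $CH(\mathcal X)$ is given explicitly as $\boldsymbol A\boldsymbol x\le\boldsymbol b$.*

The proof, given in the Appendix, builds on the sharpness example. Problem (5) gains by averaging over solutions of two types. The VaR obtains this gain when a single solution combines the two types. We make such solutions encode satisfying assignments of a formula, and use list decoding to keep linear optimization tractable.

The same construction shows that the tail probability admits no constant-factor approximation across tractable families unless P = NP.

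**Corollary 1.** *Fix a shape, an admissible $\varepsilon$, and $0<\varepsilon'<\varepsilon$. On some tractable family, it is NP-hard to distinguish whether $\sup_{\theta\in\Theta}P_\theta(Z_{\max}\ge T)$ is at least $\varepsilon$ or less than $\varepsilon'$.*

## 4. Application: Project Crashing

We now take $\mathcal X$ to be the set of source–sink paths in an acyclic activity network. As in Fu and Li, the manager controls $(\boldsymbol\mu,\boldsymbol\sigma)$ while the shapes remain fixed.

### 4.1. Solution approaches

Even checking a fixed plan against a VaR target is difficult. The following result is proved in the Appendix.

**Proposition 2.** *Fix a complete shape with rational moments and a rational admissible $\varepsilon$. Deciding whether $V\ge T$ is NP-hard for networks formed by placing pairs of parallel activities in series, with nonnegative rational means and scales.*

Let $\mathcal M\subseteq\mathbb R_+^{2n}$ be the set of available plans, and let $c(\boldsymbol\mu,\boldsymbol\sigma)$ be their cost. Denote by $B_V(T)$ and $B_C(T)$ the infimum costs subject to $V\le T$ and $C\le T$, respectively. Either constraint ensures completion by time $T$ with probability at least $\beta$ under every distribution in $\Theta$.

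**Proposition 3.** *Let $\varepsilon$ be admissible for all shapes, and let $\rho$ be as in Theorem 1. Then*

$$B_V(T)\le B_C(T)\le B_V(T/\rho).$$

*Moreover, a plan minimizing $C$ over $\mathcal M$ has worst-case VaR at most $\rho\inf_{\mathcal M}V$.*

*Proof of Proposition 3:* The constant $\rho$ does not depend on the plan. Theorem 1 gives $\{V\le T/\rho\}\subseteq\{C\le T\}\subseteq\{V\le T\}$, which proves the first claim. A minimizer of $C$ has worst-case VaR at most $\min_{\mathcal M}C\le\rho\inf_{\mathcal M}V$. □

After the substitution $\boldsymbol x'=\varepsilon\boldsymbol x$, the program for $\varepsilon C$ is the expectation program over $\varepsilon\,CH(\mathcal X)$. For the 4-MMM, the SOCP crashing reformulations of Fu and Li therefore apply whenever $\mathcal M$ and $c$ are second-order cone representable. Proposition 3 gives their solutions a guarantee for the VaR problem.

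### 4.2. Numerical illustration

Table 1 evaluates the formulas in Proposition 1.

**Table 1.** Largest ratio $C/V$ with nonnegative means, rounded to three decimals

| Information | $\beta=0.90$ | $\beta=0.95$ | $\beta=0.99$ | $\beta\to1$ |
|---|---|---|---|---|
| MV | 1.270 | 1.260 | 1.252 | 1.250 |
| 4-MMM, $\gamma=\kappa=0$ | 1.118 | 1.111 | 1.107 | 1.105 |

In both rows, the supremum in (7) is attained at $p=\varepsilon$. The sharpness example then has $a=b=1$, so a project with two parallel activities attains the ratio. For MV at $\beta=0.95$, give one activity the fixed duration $\sqrt{19}$ and the other mean $0$ and variance $1$. Then $V\approx4.359$ and $C\approx5.491$.

## 5. Conclusion

For nonnegative means and admissible risk levels, the constant (7) is both the supremum of the ratio of worst-case CVaR to worst-case VaR and the threshold for approximating the latter on tractable families. It depends only on the risk level and the univariate function in the convex reformulation of the MMM. The hardness threshold concerns general tractable families. For project networks, we have proved hardness of exact evaluation only, and better approximation factors are not excluded.

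## References

Akhiezer NI (1965) *The Classical Moment Problem and Some Related Questions in Analysis* (Oliver & Boyd).

Balas E (1998) Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89:3–44.

Beckmann M, McGuire CB, Winsten CB (1956) *Studies in the Economics of Transportation* (Yale University Press).

Bertsimas D, Natarajan K, Teo CP (2006) Persistence in discrete optimization under data uncertainty. *Mathematical Programming* 108:251–274.

Correa JR, Schulz AS, Stier-Moses NE (2004) Selfish routing in capacitated networks. *Mathematics of Operations Research* 29(4):961–976.

Correa JR, Schulz AS, Stier-Moses NE (2007) Fast, fair, and efficient flows in networks. *Operations Research* 55(2):215–225.

Fu M, Li X. Fourth-order marginal moment model: Reformulations and applications. Working paper, National University of Singapore.

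Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Guruswami V, Sudan M (1999) Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45(6):1757–1767.

Hürlimann W (2002) Analytical bounds for two value-at-risk functionals. *ASTIN Bulletin* 32(2):235–265.

Li X, Han A, Jiang J, Gao J (2026) The exact worst-case tail probability under bounded kurtosis. arXiv:2607.05226.

Manurangsi P (2017) Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

Meilijson I, Nádas A (1979) Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16(3):671–677.

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Science* 55(3):453–469.

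Nemirovski A, Shapiro A (2006) Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17(4):969–996.

Padmanabhan D, Ahipasaoglu SD, Ramachandra A, Natarajan K (2022) Extremal probability bounds in combinatorial optimization. *SIAM Journal on Optimization* 32(4). arXiv:2109.01591.

Roughgarden T (2003) The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67(2):341–364.

Roughgarden T (2006) On the severity of Braess's paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences* 72(5):922–953.

Zymler S, Kuhn D, Rustem B (2013) Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming* 137:167–198.

## Appendix. Proofs

### Proof of Lemma 1

**Case 1: complete shapes.** The zeros of the $\phi_j$ are real and interlace, and $\phi_1(t)=t$. The largest zero of each $\phi_j$, $1\le j\le m$, therefore lies in $[0,z]$. Hence $K$ is strictly increasing on $[z,\infty)$. For $0<p<\bar\varepsilon$, let $t>z$ solve $K(t)=1/p$, and set

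$$R(s)=p\sum_{j=0}^m\phi_j(t)\phi_j(s).$$

Then $R(t)=1$ and $E[R(\tilde\xi)^2]=p$.

We use the classical quadrature theorem with one prescribed node (Akhiezer 1965, Chapter 1). It states that $R$ has $m$ simple real zeros, which together with $t$ interlace the zeros of $\phi_m$. It also gives a law in the shape supported on these $m+1$ points, with mass $p$ at $t$. In particular, the largest zero $z'$ of $R$ is smaller than $t$.

Put $g=2R'(t)=K'(t)/K(t)>0$. The polynomial $R^2$ has positive second derivative on $(z',\infty)$. It lies strictly above its tangent at $t$ on $[z',\infty)\setminus\{t\}$. That tangent is thus negative at $z'$, and hence also to the left of $z'$.

It follows that $[R(s)^2-1-g(s-t)]/(s-t)^2$ is a polynomial that is positive on $\mathbb R$. Consequently, for some $c_0>0$,

$$R(s)^2\ge1+g(s-t)+c_0(s-t)^2\qquad\forall s\in\mathbb R.\tag{10}$$

If $P(A)=p$, then

$$p\ge E[R(\tilde\xi)^21_A]\ge p+gE[(\tilde\xi-t)1_A].$$

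Thus $y(p)\le pt$, and the quadrature law attains equality. This proves $Q(p)=t$ and (a). Part (c) follows because $K$ has degree $k$.

For (b), observe that

$$\frac{p(1-p)}{y(p)^2}=\frac{K(t)-1}{t^2}=\sum_{j=1}^m\Big(\frac{\phi_j(t)}t\Big)^2.\tag{11}$$

Each term is nondecreasing for $t>z$, because all zeros of $\phi_j$ are at most $z$ and one is nonnegative. Since $t$ decreases with $p$, (b) follows.

**Case 2: the 14 shape.** By (3), the law with mass $p$ at $Q(p)$ and mass $1-p$ at $-y(p)/(1-p)$ belongs to the shape. This proves (a). With $w=p(1-p)$, the fourth power of the ratio in (b) is $w/(1-3w)$, which increases for $p\le1/2$. Part (c) follows from (3).

**Case 3: 124 shapes.** Put $o=p/(1-p)$. The square of the ratio in (b) is $o+\sqrt{(\kappa+2)o}$ for $p<\bar p$. It increases to $1$ at $\bar p$ and then remains constant. This proves (b) and (c).

The shape is the union of two two-point laws and the complete shapes with the same $\kappa$ and $\gamma^2<\kappa+2$. The two-point laws have upper masses $\bar p$ and $1-\bar p$. The thresholds $\bar\varepsilon$ of the complete shapes fill $(\bar p,1-\bar p)$.

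For $p<\bar p$, property (a) holds for each member of this union, and hence for the union. For $\bar p\le p\le1/2$, choose $\gamma$ so that $\bar\varepsilon\downarrow p$. Case 1 supplies mass $p$ at a point above $z=\sqrt{(1-\bar\varepsilon)/\bar\varepsilon}$. Since $z\to Q(p)$, (a) follows. □

### Proof of Theorem 2

**Step 1: reduction to a problem on pairs of sets.** By continuity, choose integers $1\le a\le b$ and a dyadic rational $\lambda\in(0,1)$ such that, with $p=\varepsilon a/b$,

$$\Gamma=1-\lambda+\frac{y(\lambda p)}{y(p)}>\rho'.$$

Let $\delta$ be a small negative power of $2$. Let $J=\mathbb Z_N$, and let $\mathcal Y$ be a nonempty family of pairs $(u,v)$ of subsets of $J$.

- A pair is *pure* if $\min\{|u|,|v|\}\le\delta N$.
- A pair is *mixed* if $|u|/N\ge1-\lambda-\delta$ and $\big||v|/N-\lambda\big|\le\delta$.

Construct an instance with two blocks of coordinates. The first is $J$, with deterministic coefficients $1/N$. The second is $J\times\{1,\dots,b\}$, with means $0$ and scales $\sigma=1/(aN\hat Q)$. Here $\hat Q$ is a fixed rational number in $[Q(p),(1+\delta)Q(p)]$.

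A solution selects $u$ in the first block and $(v+s)\times I$ in the second, where $(u,v)\in\mathcal Y$, $s\in J$, and $I$ is an $a$-element subset of $\{1,\dots,b\}$. Linear optimization over this set $\mathcal X$ reduces to $N\binom ba$ linear optimizations over $\mathcal Y$.

Suppose $\mathcal Y$ contains a mixed pair $(u,v)$, and put $\lambda'=|v|/N$. Choose $s$ and $I$ uniformly. Every coordinate in the second block then has load $\lambda'a/b$. Lemma 2 gives

$$V\ge1-\lambda-\delta+\frac{y(\lambda'p)}{(1+\delta)y(p)}.\tag{12}$$

The right-hand side tends to $\Gamma$ as $\delta\to0$, uniformly in $N$.

Suppose instead that every pair is pure. For $0<\omega\le1$, let $S_\omega$ be the largest sum of at most $\omega aN$ coefficients in the second block. Then

$$Z_{\max}\le\max\{\delta+S_1,\ 1+S_\delta\}.$$

For $0<e\le\varepsilon$, apply (5) at risk level $e$. Concavity and monotonicity of $y$ give

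$$\mathrm{CVaR}_{1-e}(S_\omega)\le\frac{\sigma bN}{e}\,y\Big(\frac{e\omega a}{b}\Big)\le\frac\varepsilon e\cdot\frac{y(\omega pe/\varepsilon)}{y(p)}.$$

Hence $S_\omega$ exceeds the last quantity with probability at most $e$.

Put $\eta=\sqrt\delta<1/2$. For $(\omega,e)=(1,(1-2\eta)\varepsilon)$, that quantity is at most $1/(1-2\eta)$. For $(\omega,e)=(\delta,\eta\varepsilon)$, it is at most $\sqrt{2\eta}$, because Lemma 1(b) gives $y(r)/y(p)\le\sqrt{2r/p}$ for $r\le p$. By the union bound, every distribution in $\Theta$ satisfies

$$P(Z_{\max}>T_\delta)\le(1-\eta)\varepsilon,\qquad T_\delta=\max\Big\{\delta+\frac1{1-2\eta},\ 1+\sqrt{2\eta}\Big\}.\tag{13}$$

Thus $V\le T_\delta$, and $T_\delta\to1$ as $\delta\to0$. Fix $\delta$ so small that the bound in (12) exceeds $\rho'T_\delta$. A $\rho'$-approximation then distinguishes families containing a mixed pair from families containing only pure pairs.

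**Step 2: encoding satisfiability.** Take a Boolean formula with $\nu$ variables, and put $\zeta=\delta\min\{\lambda,1-\lambda\}$. Let $q$ be the least power of $2$ such that $q>16\nu/\zeta^4$ and both $\lambda q$ and $\delta q$ are integers. Then $q=O(\nu)$.

Set $N=q^3$, and label the elements of $J$ by $\mathbb F_q^3$. Fix $H\subset\mathbb F_q$ with $|H|=\lambda q$. For a polynomial $f$ over $\mathbb F_q$ of degree less than $\nu$, define

$$v_f=\{(j_1,j_2,j_3):j_2f(j_1)+j_3\in H\}.$$

This set has $\lambda N$ elements.

Let $\mathcal Y$ contain all pure pairs. Add $(J\setminus v_f,v_f)$ whenever the coefficient vector of $f$ is a 0-1 vector satisfying the formula. If the formula is satisfiable, $\mathcal Y$ contains a mixed pair. Otherwise all its pairs are pure. The feasible region is specified by the formula, so (a) follows once we prove tractability.

**Step 3: linear optimization over $\mathcal Y$.** We must maximize $A(u)+B(v)$, where $A,B\in\mathbb Q^J$ and $A(u)=\sum_{j\in u}A_j$.

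Let $\tau_A$ be the $\delta N$-th largest entry of the positive part $A^+$, and put $\hat A_j=\min\{A_j^+,\tau_A\}$. Define $\tau_B$ and $\hat B$ in the same way, and let

$$M=(A^+-\hat A)(J)+(B^+-\hat B)(J).$$

The best pure pair can be found by sorting. Its value is

$$M+\max\{\hat A(J)+\delta N\tau_B,\ \hat B(J)+\delta N\tau_A\}.$$

The pair associated with $f$ has value at most $M+\hat A(J\setminus v_f)+\hat B(v_f)$. Suppose it is strictly better than every pure pair. Averaging the two terms in the maximum with weights $1-\lambda$ and $\lambda$ gives

$$\sum_{j\in J}(\hat B_j-\hat A_j)(1_{v_f}(j)-\lambda)>\zeta N\tau,\qquad\tau=\max\{\tau_A,\tau_B\}.\tag{14}$$

This is impossible if $\tau=0$. Otherwise put $\psi=(\hat B-\hat A)/\tau\in[-1,1]^J$.

Give functions on $\mathbb F_q^2$ the inner product induced by the uniform distribution. For $\alpha,w\in\mathbb F_q$, let

$$\psi_\alpha(j_2,j_3)=\psi(\alpha,j_2,j_3),\qquad \chi_w(j_2,j_3)=1_H(j_2w+j_3)-\lambda.$$

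For $w\ne w'$, the values $j_2w+j_3$ and $j_2w'+j_3$ are independent and uniform. The functions $\chi_w$ are therefore orthogonal, and they have norm at most one. By Bessel's inequality, each list

$$L_\alpha=\{w:\langle\psi_\alpha,\chi_w\rangle>\zeta/2\}$$

has at most $4/\zeta^2$ elements. These lists are computable in polynomial time and do not depend on $f$.

By (14), the average of $\langle\psi_\alpha,\chi_{f(\alpha)}\rangle$ over $\alpha$ exceeds $\zeta$. Each term is at most one. Hence $f(\alpha)\in L_\alpha$ for more than $\zeta q/2$ values of $\alpha$.

We now use the polynomial reconstruction theorem of Guruswami and Sudan (1999). Given $n'$ distinct points in $\mathbb F_q^2$, it lists in polynomial time all polynomials of degree at most $\nu$ whose graphs contain more than $\sqrt{\nu n'}$ of the points. The first coordinates of the points need not be distinct.

Apply it to the points $(\alpha,w)$ with $w\in L_\alpha$. Here $n'\le4q/\zeta^2$, so

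$$\sqrt{\nu n'}\le\frac{2\sqrt{\nu q}}\zeta<\frac{\zeta q}2.$$

The output includes every $f$ whose pair improves on the best pure pair. Check which listed polynomials encode satisfying assignments, and compare their pairs with the best pure pair. This solves the linear problem exactly in polynomial time and proves (a).

**Step 4: explicit inequalities.** Lemma 9 of Manurangsi (2017) states the following under the Small Set Expansion Hypothesis. For every $\delta'>0$, given a bipartite graph with sides $L,L'$ of size $\nu$, it is NP-hard to distinguish these cases:

- The graph contains a biclique with $(1/2-\delta')\nu$ vertices on each side.
- The graph contains no biclique with $\delta'\nu$ vertices on each side.

Write $\lambda=l/2^h$ and take $\delta'=\delta/h$. Say that tuples $\alpha\in L^h$ and $\alpha'\in(L')^h$ *conflict* if their entries are nonadjacent in every position. Label each set of tuples by $J$, with $N=\nu^h$. Let $\mathcal Y$ consist of the pairs $(u,v)$ with no conflict between $u$ and $v$.

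In the first case, let $(u_0,v_0)$ be the biclique. Choose an upward closed set $\mathcal U\subset\{0,1\}^h$ with $l$ elements, and put

$$u=\{\alpha:(1[\alpha_i\notin u_0])_i\notin\mathcal U\},\qquad v=\{\alpha':(1[\alpha_i'\in v_0])_i\in\mathcal U\}.$$

For conflicting tuples, $\alpha_i'\in v_0$ implies $\alpha_i\notin u_0$. Thus $\alpha'\in v$ implies $\alpha\notin u$, and $(u,v)\in\mathcal Y$. Each indicator pattern is within total variation distance $h\delta'=\delta$ of the uniform distribution. The pair is therefore mixed.

In the second case, any two sets of tuples of density at least $h\delta'$ contain a conflict. For $h=1$, this is the absence of the biclique. For larger $h$, at least a $\delta'$ fraction of the first entries on each side have sections of density at least $(h-1)\delta'$. Choose two such entries that are nonadjacent and apply induction to their sections. Hence every pair in $\mathcal Y$ is pure.

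Finally, $CH(\mathcal Y)$ is the stable set polytope of a bipartite graph. It is described by the bounds $0\le u_\alpha,v_{\alpha'}\le1$ and the conflict inequalities $u_\alpha+v_{\alpha'}\le1$.

Following Balas (1998), introduce a nonnegative selector for each $(s,I)$, with the selectors summing to one. Give each selector its own copy of these variables and inequalities, multiplying the right-hand sides by the selector. Set $\boldsymbol x$ equal to the sum of the images of the copies under the maps in Step 1.

This system has polynomial size and 0-1 vertices, and its vertices project onto $\mathcal X$. Give the added coordinates zero coefficients. Then $Z_{\max}$ is unchanged, which proves (b). □

### Proof of Corollary 1

Choose a dyadic $\lambda\in(0,1)$ so small that $Q(\lambda\varepsilon)>Q(\varepsilon')$. Carry out the construction in Steps 1–3 at risk level $\varepsilon'$, with $a=b=1$.

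If the formula is unsatisfiable, (13) bounds $P(Z_{\max}>T_\delta)$ by $(1-\eta)\varepsilon'$, where $T_\delta\to1$. If it is satisfiable, Lemma 2 shows that the worst-case VaR at risk level $\varepsilon$ is at least

$$1-\lambda+\frac{\lambda Q(\lambda\varepsilon)}{(1+\delta)Q(\varepsilon')}.$$

For small $\delta$, this exceeds $T_\delta$. Choose a rational $T$ strictly between the two values. □

### Proof of Proposition 2

Put $p=\varepsilon/2$ and $t=Q(p)$, and take $R$, $g$ and $c_0$ from (10). Set

$$d=t-\frac1g,\qquad\Delta=\frac1{2g},\qquad c_1=\frac{c_0}g,\qquad\pi=\frac{R^2}g.$$

The monotonicity in (11) gives $tK'(t)\ge2(K(t)-1)$. Hence $gt\ge2(1-p)>1$, so $d>0$. Moreover,

$$\pi\ge0,\qquad\pi(s)\ge s-d+c_1(s-t)^2,\qquad E[\pi(\tilde\xi)]=\varepsilon\Delta.$$

Take a PARTITION instance with positive integers $a_1,\dots,a_\nu$ and total $A$. Stage $i$ of the project consists of two parallel activities with durations $a_id$ and $a_i\tilde\xi_i$. Thus $Z_{\max}=\sum_ia_i\max\{d,\tilde\xi_i\}$. Put $T^*=A(d+\Delta)$.

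Suppose a partition exists. Take the path that uses the random activities in one part and the deterministic activities in the other, together with its complementary path. Choose each with probability $1/2$. All loads equal $1/2$, and both paths have length $A(d+t)/2=T^*$. Lemma 2 gives $V\ge T^*$.

Suppose no partition exists, and fix any distribution in $\Theta$. Let

$$S=\{i:\tilde\xi_i>d\},\qquad D=\sum_{i\in S}a_i(\tilde\xi_i-t)^2.$$

Then $Z_{\max}-Ad+c_1D\le\sum_ia_i\pi(\tilde\xi_i)$. The right-hand side is nonnegative and has expectation $\varepsilon A\Delta$. Every event $B$ with $P(B)\ge\varepsilon$ therefore satisfies

$$E[Z_{\max}-T^*+c_1D\mid B]\le0.\tag{15}$$

We also have

$$Z_{\max}-T^*=\Delta\Big(2\sum_{i\in S}a_i-A\Big)+\sum_{i\in S}a_i(\tilde\xi_i-t).$$

The expression in parentheses is a nonzero integer. By the Cauchy–Schwarz inequality, $|Z_{\max}-T^*|\ge\Delta-\sqrt{AD}$.

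Put $\eta=\min\{\Delta/4,\ c_1\Delta^2/(8A)\}$ and $B=\{Z_{\max}\ge T^*-\eta\}$. At each outcome in $B$, one of two cases holds:

- If $AD\ge\Delta^2/4$, then $c_1D\ge2\eta$.
- Otherwise $|Z_{\max}-T^*|>\Delta/2$, which forces $Z_{\max}>T^*$.

In both cases $Z_{\max}-T^*+c_1D>0$. By (15), $P(B)<\varepsilon$. Hence $V\le T^*-\eta$.

The numbers $d$ and $\Delta$ are fixed algebraic constants, and $\eta$ is of order $1/A$. Replace $d$ by a nonnegative rational number within $\eta/(4A)$. This changes $Z_{\max}$ by at most $\eta/4$ at every outcome. A rational $T$ within $\eta/8$ of $T^*-\eta/2$ separates the two cases, and all data have polynomial bit length. □
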